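# How Many Layers Must Be Trained? A Trichotomy for Layer-wise Contributions to the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a kernel determines how fast each function is learnt. The Neural Tangent Kernel (NTK) is a sum of one kernel per layer, and these kernels favour different frequencies. We ask whether this makes the layers irreplaceable: how many must be trained to reproduce the full NTK, up to a prescribed factor, on every dataset? The answer is governed by one number attached to the activation. For centered activations, a number of layers independent of the depth $L$ suffices. At the edge of chaos, $O(\log L)$ layers suffice under a mild moment condition, and this is sharp. For all other activations we determine the exact worst-case fraction of layers. The worst case is generic, and in it every layer is responsible for its own frequency. The proofs use an optimal inequality between layers and a uniform estimate for conditioned branching processes.

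## 1 Introduction

Neural networks trained by gradient descent fit low frequencies before high ones (Rahaman et al., 2019). For wide networks, this preference can be read from the eigenvalues of the NTK (Jacot et al., 2018).

Dandi and Jacot (2021) refined this description by splitting the decrease of the loss among the layers. They proved for two-layer networks, and observed in deeper ones, that early layers favour high frequencies more than late layers do. This suggests that a deep network might act as a bank of filters, with each layer in charge of a band. If so, freezing a layer would slow down some target, and no retuning of the other learning rates could compensate. If not, most layers would be redundant.

We decide between these possibilities by studying $N_\Lambda(L)$, the least number of layers whose weighted kernels match the full NTK within a factor $\Lambda>1$, for all inputs and targets at once. Let $\psi$ be the correlation map of the activation $\sigma$, and let $\gamma$ be its slope at its smallest positive fixed point. We prove the following bounds.

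| Slope | Activations | Upper bound on $N_\Lambda(L)$ | Sharp for |
|---|---|---|---|
| $\gamma>1$ | centered | $2+C\log\frac{\Lambda}{\Lambda-1}$ | generic $\sigma$, as $\Lambda\to1$ |
| $\gamma=1$ | edge of chaos | $O(\log L)$, under a moment condition | every entire $\psi$ |
| $\gamma<1$ | all others | $L/\lceil\log_{1/\gamma}\Lambda\rceil+O(1)$ | generic $\sigma$ |

The first two bounds are sharp up to a constant factor, and the third up to an additive constant. For example, a bias-free tanh network of any depth is matched by training a bounded number of initial layers and the output layer. For a generic activation in the third class, no layer can be frozen when $\Lambda\le1/\gamma$.

This classification differs from the usual division into order and chaos. Uncentered chaotic networks fall in the same class as ordered ones.

## 2 Setup and Notation

We consider an infinitely wide, fully connected network without biases. Its weight layers are numbered $0,\dots,L$ from the input, with $L\ge1$, and its inputs lie on $\mathbb S^{d-1}$.

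An *activation* is a non-affine function $\sigma=\sum_n a_nh_n$, where the $h_n$ are the orthonormal Hermite polynomials. Writing $p_n=a_n^2$ and taking expectations under the standard Gaussian, we require
$$\mathbb E\,\sigma^2=\sum_n p_n=1,\qquad \chi:=\mathbb E\,\sigma'^2=\sum_n np_n<\infty .$$
The correlation map is $\psi(u)=\sum_n p_nu^n$ (Daniely et al., 2016). We write $\psi_\ell$ for its $\ell$-fold iterate, with $\psi_0(u)=u$.

Let $q\in(0,1]$ be the smallest positive fixed point of $\psi$, and put $\gamma=\psi'(q)>0$. Strict convexity of $\psi$ leaves three cases.

- If $\sigma$ is *centered*, meaning $p_0=0$, then $q=1$ and $\gamma=\chi>1$.
- If $\sigma$ is at the *edge of chaos*, meaning $\chi=1$, then $p_0>0$ and $q=\gamma=1$.
- Otherwise $\gamma<1$. Here $q=1$ if $\chi<1$, and $q<1$ if $\chi>1$.

We give activations the norm $(\mathbb E\sigma^2+\mathbb E\sigma'^2)^{1/2}$. The first and third classes are open subsets of complete metric spaces. A property is *generic* in such a class if it holds on a countable intersection of dense open subsets. By Baire's theorem it then holds on a dense set.

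The coefficient of $u^n$ in $K$ is written $[u^n]K$. Positive constants $c,C$ may depend on $\sigma$ and $\Lambda$, but never on the depth, the dimension or the data.

## 3 Preliminaries: Layer-wise Tangent Kernels

With $u=\langle\mathbf x,\mathbf x'\rangle$, the recursion of Jacot et al. (2018) gives $\kappa_{NTK}=\sum_{\ell=0}^L\kappa^{(\ell)}$, where
$$\kappa^{(\ell)}(u)=\psi_\ell(u)\prod_{j=\ell}^{L-1}\psi'(\psi_j(u))=\psi_\ell(u)\,\psi_{L-\ell}'(\psi_\ell(u)).\tag{1}$$
For an input distribution $p_{in}$ and a residual $r$, layer $\ell$ decreases the loss at the rate
$$\|r\|^2_{\kappa^{(\ell)}}=\mathbb E_{\mathbf x,\mathbf x'\sim p_{in}}\big[r(\mathbf x)\,\kappa^{(\ell)}(\langle\mathbf x,\mathbf x'\rangle)\,r(\mathbf x')\big].$$
The *share* of layer $\ell$ is this rate divided by $\|r\|^2_{\kappa_{NTK}}$. We write $K\preceq K'$ if $\|r\|_K^2\le\|r\|_{K'}^2$ for all $d$, $p_{in}$ and $r$. This includes all finite training sets.

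Learning rates $\eta_\ell\ge0$ produce the kernel $\kappa_\eta=\sum_\ell\eta_\ell\kappa^{(\ell)}$. We define $N_\Lambda(L)$ as the least number of nonzero rates for which
$$\kappa_{NTK}\preceq\kappa_\eta\preceq\Lambda\,\kappa_{NTK}.\tag{2}$$

Condition (2) controls the whole training trajectory under the square loss. Let $A\le B\le\Lambda A$ be the two integral operators on $L^2(p_{in})$. Duhamel's formula and Cauchy–Schwarz give
$$|\langle f,(e^{-tA}-e^{-tB})r\rangle|\le(\Lambda-1)\int_0^t\|A^{1/2}e^{-(t-s)A}f\|\,\|B^{1/2}e^{-sB}r\|\,ds\le\tfrac{\Lambda-1}{2}\|f\|\|r\|.$$
Thus the two residuals stay within $\frac{\Lambda-1}2\|r\|$ of each other at all times.

We use the following form of a theorem of Schoenberg (1942), proved in Appendix A.

**Lemma 1.** *Let $K=\sum_nc_nu^n$ with $\sum_n|c_n|<\infty$. Let $\lambda_{d,k}$ be its eigenvalue on the spherical harmonics of degree $k$ under the uniform distribution, and let $m_{d,k}$ be the dimension of that space. Then $m_{d,k}\lambda_{d,k}\to c_k$ as $d\to\infty$. Moreover, $K\succeq0$ if and only if every $c_n\ge0$.*

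## 4 Related Work

Dandi and Jacot (2021) compare the two kernels of a network with $L=1$, namely $u\psi'(u)$ and $\psi(u)$. The ratio of their $n$th coefficients is $n$. (It is stated there as $n^2$, owing to a change in the normalization of the Hermite polynomials.) Their comparison of coefficients is our starting point.

Bietti and Bach (2021) determine the spectral decay of the full ReLU NTK at fixed depth. Its large-depth behaviour is studied by Hayou et al. (2019), Jacot et al. (2019), Xiao et al. (2020), and Terjék and González-Sánchez (2025). Agarwal et al. (2021) show that centered activations make it well conditioned on separated data.

Closest to our question are Martens et al. (2021, Section 24), who examine per-layer NTK matrices and the training of subsets of layers. Roberts et al. (2021) balance layers through their learning rates, Lou et al. (2021) study the alignment of each layer with the labels, and Afzal et al. (2026) relate the choice of fine-tuned layers to the NTK spectrum. These works do not give comparisons in relative error that are uniform over depth, dimension and data. General sparsification (de Carli Silva et al., 2016) selects $O(n)$ layers for a given set of $n$ points, a bound that grows with the dataset.

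The identification of $\psi_L$ with a Galton–Watson process is due to Liang and Tran-Bach (2020). The geometric grouping in Section 5.2 follows the idea of Birgé (1987) for monotone densities. The change of measure in Appendix D is the classical conditioning on extinction (Athreya and Ney, 1972).

## 5 Analysis

### 5.1 Comparing Two Layers

We first ask by how much a later layer can outperform an earlier one. For a real number $\rho$, Equation (1) gives
$$\kappa^{(\ell)}-\rho\,\kappa^{(\ell+1)}=(F_\rho\circ\psi_\ell)\cdot(\psi'_{L-\ell-1}\circ\psi_{\ell+1}),\tag{3}$$
where
$$F_\rho(v)=v\psi'(v)-\rho\psi(v)=\sum_n(n-\rho)p_nv^n .$$
The second factor in (3) has nonnegative coefficients. If $\rho\le1$, the same holds for $F_\rho$, and hence for $F_\rho\circ\psi_\ell$, except possibly for the constant term. For a centered activation that term vanishes, and we may take $\rho=1$.

For an uncentered activation, put
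$$q_\ell=\psi_\ell(0),\qquad M(u)=\frac{u\psi'(u)}{\psi(u)} .$$
The function $M$ is the mean of the distribution proportional to $p_nu^n$, so it is strictly increasing for $u>0$. Since $q_\ell\uparrow q$, we have $M(q_\ell)\uparrow\gamma\le1$.

For $\ell\ge1$, choose $\rho=M(q_\ell)>0$. The constant term $F_\rho(q_\ell)$ is then zero, so (3) has nonnegative coefficients. To chain these inequalities, define
$$\pi_\ell=\prod_{j=1}^{\ell-1}\frac1{M(q_j)}=\frac{\kappa^{(\ell)}(0)}{\kappa^{(1)}(0)},\qquad \Pi_t=\sum_{\ell=1}^t\pi_\ell .$$
These numbers do not depend on $L$. Monotone convergence gives
$$\frac{\Pi_t}{\pi_t}=\sum_{i=0}^{t-1}\prod_{j=t-i}^{t-1}M(q_j)\ \uparrow\ \sum_{i\ge0}\gamma^i .\tag{4}$$
By Lemma 1, we have proved the following.

**Theorem 1.** *For every centered activation, $\kappa^{(0)}\succeq\kappa^{(1)}\succeq\dots\succeq\kappa^{(L)}$. For every uncentered activation and $1\le\ell\le t\le L$,*
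$$\kappa^{(t)}\preceq\frac{\pi_t}{\pi_\ell}\,\kappa^{(\ell)} .$$
*This constant is optimal, since equality holds at $u=0$. On every dataset and target, the share of layer $t$ is at most $\pi_t/\Pi_t$, which tends to $1-\gamma$ as $t\to\infty$.*

In particular, the reproducing kernel Hilbert spaces of layers $1,\dots,L$ form a decreasing chain for every activation.

### 5.2 From Comparison to Freezing

Let $\sigma$ be uncentered. By Theorem 1, the kernels
$$B_t=\frac{\kappa^{(t)}}{\pi_t}-\frac{\kappa^{(t+1)}}{\pi_{t+1}}\quad(1\le t<L),\qquad B_L=\frac{\kappa^{(L)}}{\pi_L}$$
satisfy $B_t\succeq0$. Summation by parts gives
$$\kappa_\eta=\eta_0\kappa^{(0)}+\sum_{t=1}^L\Big(\sum_{\ell=1}^t\eta_\ell\pi_\ell\Big)B_t .$$
Hence (2) holds whenever $\eta_0=1$ and each inner sum lies in $[\Pi_t,\Lambda\Pi_t]$.

Put $t_1=1$, and let $t_{i+1}$ be the first $t\le L$ with $\Pi_t>\Lambda\Pi_{t_i}$, as long as there is one. Train layer $0$ at rate $1$ and the layers $t_i$ at the rates
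$$\eta_{t_i}=\Lambda\,\frac{\Pi_{t_i}-\Pi_{t_{i-1}}}{\pi_{t_i}},\qquad \Pi_{t_0}:=0 .$$
Freeze all other layers. If $t_i$ is the last selected layer up to $t$, the inner sum equals $\Lambda\Pi_{t_i}$, which lies in the required interval. Since $\Pi_{t_i}\ge\Lambda^{i-1}$, we obtain the following bound.

**Lemma 2.** *For every uncentered activation, these rates satisfy (2), and $N_\Lambda(L)\le2+\log\Pi_L/\log\Lambda$.*

### 5.3 Centered Activations

A bound independent of depth needs more than monotonicity. Let $(Z_m)$ be the Galton–Watson process with offspring law $(p_n)$ and $Z_0=1$. We have $\mathbb E[Z_mv^{Z_m}]=v\psi_m'(v)$ and $\mathbb E[u^{Z_L}\mid Z_{L-\ell}]=\psi_\ell(u)^{Z_{L-\ell}}$. Equation (1) therefore becomes
$$\kappa^{(\ell)}(u)=\mathbb E\big[Z_{L-\ell}\,u^{Z_L}\big].\tag{5}$$
Thus the layer profile at degree $n$ is the mean history of a population conditioned to end at size $n$.

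The next lemma says that such a population cannot linger at intermediate sizes. It holds however irregular the offspring law is and however unlikely the final size is. Its proof is in Appendix B.

**Lemma 3.** *Suppose $p_0=0$ and $p_1<1$, and put*
$$C_*=5+\frac{2\log(1-p_1^{1/4})}{\log p_1},$$
*with $C_*=5$ if $p_1=0$. Whenever $\Pr[Z_m=n]>0$,*
$$\mathbb E\Big[\sum_{i=0}^m(Z_i-1)\,\Big|\,Z_m=n\Big]\le C_*(n-1).$$

Put $\Delta_\ell=\kappa^{(\ell)}-\kappa^{(L)}\succeq0$ and $R_j=\sum_{\ell\ge j}\Delta_\ell$. By (5), the Markov property at time $L-j$, and Lemma 3,
$$R_j=\mathbb E\Big[\sum_{i\le L-j}(Z_i-1)\,u^{Z_L}\Big]\preceq C_*\,\mathbb E\big[(Z_{L-j}-1)\,u^{Z_L}\big]=C_*\Delta_j .$$
Therefore $R_{j+1}=R_j-\Delta_j\preceq(1-1/C_*)R_j$. Iterating from $R_0\preceq\kappa_{NTK}$ gives $R_J\preceq e^{-J/C_*}\kappa_{NTK}$. Subtracting $R_J$ from the full kernel yields the next theorem.

**Theorem 2.** *For every centered activation and all $1\le J\le L$,*
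$$(1-e^{-J/C_*})\,\kappa_{NTK}\ \preceq\ \sum_{\ell<J}\kappa^{(\ell)}+(L+1-J)\,\kappa^{(L)}\ \preceq\ \kappa_{NTK}.$$
*Consequently $N_\Lambda(L)\le2+C_*\log\frac{\Lambda}{\Lambda-1}$ at every depth.*

The output layer can thus take over the learning rates of all frozen layers. The theorem covers every odd activation, including normalized versions of tanh, erf and sine. Its constant depends only on $p_1=(\mathbb E\sigma')^2$.

### 5.4 The Edge of Chaos

When $\gamma=1$, Theorem 1 shows that a deep layer has a vanishing share of every target. Under a moment condition, $\Pi_L$ grows polynomially, so Lemma 2 gives a logarithmic bound.

A bounded number of layers may nevertheless fail. If $\psi$ is entire, we can evaluate (2) at points $u>1$. For each $T\le L$ there is a point at which the contributions are spread over roughly the first $T$ layers, so every scale of depth must contain a trained layer. Appendix C carries out both arguments.

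**Theorem 3.** *Let $\chi=1$, $\Lambda>1$ and $L\ge2$.*

1. *If $\sum_n n^{1+\alpha}p_n<\infty$ for some $\alpha\in(0,1]$, then $N_\Lambda(L)\le C\log L$.*
2. *If $\psi$ is entire, then also $N_\Lambda(L)\ge c\log L$.*

Part 1 covers ReLU, for which $p_n=O(n^{-5/2})$, and every activation at the edge of chaos with $\mathbb E\sigma''^2<\infty$. Part 2 covers all polynomials at the edge of chaos, as well as $\sigma(x)=e^{x-1}$.

### 5.5 One Frequency for Each Layer

When $\gamma<1$, Theorem 1 allows a deep layer to have share $1-\gamma$. We show that this share is attained.

Add a small Hermite component of large degree $D$ to a polynomial activation. The component acts between each pair of consecutive layers. Its copy between layers $t$ and $t+1$ dominates the coefficients near degree $D\gamma^t$, and its gradient reaches only the layers up to $t$. Appendix D turns this into the following statement.

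**Lemma 4.** *For a generic activation with $\gamma<1$, and for a generic centered activation, the following holds. For every $L$ and $\epsilon>0$ there are degrees $k_0,\dots,k_{L-1}\ge1$, strictly decreasing if $\gamma<1$, such that $[u^{k_t}]\kappa^{(t)}>0$ and*
$$\left|\frac{[u^{k_t}]\kappa^{(\ell)}}{[u^{k_t}]\kappa^{(t)}}-\gamma^{t-\ell}\,\mathbf 1_{\ell\le t}\right|<\epsilon\qquad(0\le t<L,\ 0\le\ell\le L).$$

Take such an activation, and rates satisfying (2). Comparing coefficients at degree $k_t$ and letting $\epsilon\to0$ gives
$$G_t\le\sum_{\ell\le t}\eta_\ell\gamma^{-\ell}\le\Lambda G_t,\qquad G_t:=\sum_{\ell=0}^t\gamma^{-\ell}.\tag{6}$$
This also holds for $t=L$: we may evaluate (2) at $u=q$, where $\kappa^{(\ell)}(q)=q\gamma^{L-\ell}$.

Suppose $\gamma<1$, and let $g$ be the least integer with $\gamma^{-g}\ge\Lambda$. By (6), $\eta_0>0$. If the layers $t+1,\dots,t+g$ were all frozen, (6) would give $G_{t+g}\le\Lambda G_t$. This contradicts $G_{t+g}>\gamma^{-g}G_t$. Hence at least $(L+1)/g$ layers are trained.

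Conversely, for any activation with $\gamma<1$, Equation (4) gives $\Pi_{t-1}/\Pi_t\to\gamma$. It follows that $\Pi_{t+g-1}/\Pi_t\to\gamma^{-(g-1)}<\Lambda$. The layers selected in Section 5.2 are therefore eventually at least $g$ apart.

Finally, consider the shares. As $\epsilon\to0$, the fraction of $[u^{k_t}]\kappa_{NTK}$ supplied by layer $t<L$ tends to $(1-\gamma)/(1-\gamma^{t+1})>1-\gamma$. Layer $L$ supplies the fraction $\pi_L/\Pi_L>1-\gamma$ of the constant coefficient. Lemma 1 transfers these strict inequalities to spherical harmonics. We arrive at the following theorem.

**Theorem 4.** *Let $\gamma<1$ and $g=\lceil\log\Lambda/\log(1/\gamma)\rceil$. Every such activation satisfies $N_\Lambda(L)\le L/g+C$. For a generic one, the following hold at every depth.*

1. *For every $\Lambda>1$, we have $N_\Lambda(L)\ge(L+1)/g$. In particular, no layer can be frozen when $\Lambda\le1/\gamma$.*
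2. *There are degrees $k_0>k_1>\dots>k_L=0$ such that, in all sufficiently large dimensions, layer $t$ has share greater than $1-\gamma$ on the spherical harmonics of degree $k_t$.*

By Theorem 1, the constant $1-\gamma$ cannot be increased.

Equation (6) also applies when $\gamma=\chi>1$. In that case $G_t/G_{t-1}>1+(1-1/\chi)\chi^{-t}$, while freezing layer $t$ requires $G_t/G_{t-1}\le\Lambda$. This shows that the logarithm in Theorem 2 is necessary.

**Corollary 1.** *For a generic centered activation, any rates satisfying (2) train every layer $t\le L$ for which $(1-1/\chi)\chi^{-t}\ge\Lambda-1$.*

## 6 An Example in Two Dimensions

Theorem 4 uses high dimensions and a category argument. At a given depth, the same specialization occurs on the circle for an elementary activation. Consider
$$\sigma(x)=a+bx+\sqrt\delta\,(\sin\omega x+\cos\omega x),\tag{7}$$
which resembles the Snake activation of Ziyin et al. (2020). Given $s,\delta\in(0,1)$, we can choose $a$ and $b$ so that
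$$\psi(u)=(1-\delta)(1-s+su)+\delta e^{\omega^2(u-1)} .$$
At $\delta=0$ all layer kernels are affine in $u$. Put $E_j(u)=e^{-\omega^2s^j(1-u)}$. Differentiating (1) gives, up to an affine function,
$$\partial_\delta\kappa^{(\ell)}\big|_{\delta=0}=\omega^2s^{L-\ell-1}\big(1-s^\ell(1-u)\big)\sum_{j=\ell}^{L-1}E_j+\sum_{j<\ell}s^{L-1-j}E_j .$$

For $t<L$, let $k_t=\lfloor\omega s^{t/2}\rfloor$, and put $w(x)=\sqrt x\,e^{-x/2}$. For a polynomial $Q$, rescaling $\theta$ and applying dominated convergence gives
$$\frac{\omega}{2\pi}\int_{-\pi}^{\pi}(QE_j)(\cos\theta)\cos(k_t\theta)\,d\theta\ \longrightarrow\ \frac{Q(1)\,w(s^{t-j})}{\sqrt{2\pi s^t}}\qquad(\omega\to\infty).$$
Letting $\delta\to0$ and then $\omega\to\infty$, the shares at frequency $k_t$ become proportional to
$$s^{t-\ell}\sum_{j=\ell}^{L-1}w(s^{t-j}).$$
As $s\to0$, this tends to $w(1)\mathbf 1_{\ell=t}$. At frequency zero and $\delta=0$, the eigenvalues are $s^{L-\ell}(1-s^\ell)$, which tend to $\mathbf 1_{\ell=L}$. This proves the following.

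**Proposition 1.** *For every $L$ and $\epsilon>0$ there are an activation of the form (7) and frequencies $k_0>\dots>k_L=0$ such that, for uniform inputs on the circle, layer $t$ has share at least $1-\epsilon$ on $\cos(k_t\theta)$.*

## 7 Future Work and Limitations

Our results concern infinite-width kernels and do not describe feature learning. Condition (2) treats all targets equally, including those with very small eigenvalues, and the lower bounds use such targets. They hold for generic activations or for entire $\psi$, so a particular activation may need fewer layers.

It would be useful to determine $N_\Lambda(L)$ when eigenvalues below a ridge level are ignored. We also leave open whether uncentered chaotic networks can need linearly many layers when the dimension is fixed.

## References

- Afzal, Z. R., Esmaeilbeig, T., Soltanalian, M., and Ohannessian, M. I. (2026). Linearization explains fine-tuning in large language models. arXiv:2602.08239.
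- Agarwal, N., Awasthi, P., and Kale, S. (2021). A deep conditioning treatment of neural networks. *ALT*.
- Athreya, K. B., and Ney, P. E. (1972). *Branching Processes*. Springer.
- Bietti, A., and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Annals of Statistics* 15.
- Dandi, Y., and Jacot, A. (2021). Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972.
- Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms* 12.
- Gnedenko, B. V., and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.
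- Hayou, S., Doucet, A., and Rousseau, J. (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Jacot, A., Gabriel, F., Ged, F., and Hongler, C. (2019). Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
- Liang, T., and Tran-Bach, H. (2020). Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
- Lou, Y., Mingard, C., Nam, Y., and Hayou, S. (2021). Feature learning and signal propagation in deep neural networks. arXiv:2110.11749.
- Martens, J., et al. (2021). Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
- Rahaman, N., et al. (2019). On the spectral bias of neural networks. *ICML*.
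- Roberts, D. A., Yaida, S., and Hanin, B. (2021). *The Principles of Deep Learning Theory*. arXiv:2106.10165.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal* 9.
- Terjék, D., and González-Sánchez, D. (2025). MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225.
- Xiao, L., Pennington, J., and Schoenholz, S. S. (2020). Disentangling trainability and generalization in deep neural networks. *ICML*.
- Ziyin, L., Hartwig, T., and Ueda, M. (2020). Neural networks fail to learn periodic functions and how to fix it. *NeurIPS*.

# Supplementary Material

## A Proof of Lemma 1

By the Funk–Hecke formula, the kernel $u^n$ has eigenvalue
$$\beta_{n,k}=\frac{\Gamma(d/2)\,n!}{2^n\,\big(\frac{n-k}2\big)!\;\Gamma\big(\frac{n+k+d}2\big)}$$
at degree $k$ if $n-k$ is even and nonnegative, and zero otherwise. Taking the trace gives $\sum_km_{d,k}\beta_{n,k}=1$, so $0\le m_{d,k}\beta_{n,k}\le1$.

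Since $m_{d,k}\sim d^k/k!$, we have $m_{d,k}\beta_{n,k}\to\mathbf 1_{n=k}$. Dominated convergence proves the limit, and hence the necessity of $c_k\ge0$. Sufficiency holds because each $u^n$ is a positive semidefinite kernel. ∎

## B Proof of Lemma 3

Since $p_0=0$, the population never decreases, and the case $n=1$ is immediate. If $p_1=0$, then $Z_{i+1}-1\ge2(Z_i-1)$, so the sum is at most $2(n-1)$. Assume from now on that $n\ge2$ and $p_1>0$.

**Conditioning.** List the individuals of generations $0,\dots,m-1$ in breadth-first order. Call an individual *branching* if it has at least two children. Let $\mathbf d=(d_1,\dots,d_b)$ be the offspring numbers of the branching individuals, in this order. On the event $Z_m=n$ we have $\sum_k(d_k-1)=n-1$, so $1\le b\le n-1$.

Fix such a list of positive probability. Let $\mathcal T$ be the set of ordered trees with all leaves in generation $m$ that produce it, and put $X=\sum_{i<m}(Z_i-1)$. A tree in $\mathcal T$ has $m+X-b$ individuals with one child, so its probability is $p_1^{m+X-b}\prod_kp_{d_k}$. Given $\mathbf d$, the law on $\mathcal T$ is therefore proportional to $p_1^X$.

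**One tree has small $X$.** Build a greedy tree by giving $d_1,\dots,d_b$ children to the first $b$ individuals in breadth-first order. Give one child to each remaining individual in the generation of the $b$th.

We claim that its height is at most $m$. Put $z(j)=1+\sum_{k\le j}(d_k-1)$, an increasing function of $j$. For any tree in $\mathcal T$, the number $b_i$ of branching individuals before generation $i$ satisfies
$$b_0=0,\qquad b_{i+1}\le\min\{b,\ b_i+z(b_i)\},\qquad b_m=b .$$
The greedy tree satisfies the recursion with equality. By induction it exhausts the list no later, which proves the claim.

Attach a path above its root to make the height exactly $m$. The resulting tree lies in $\mathcal T$. For $i\le m-2$, its generation $i$ either lies on the path or consists entirely of branching individuals. Hence $Z_{i+1}-1\ge2(Z_i-1)$ for these $i$. Since $Z_{m-1}\le n$, this tree has $X\le2(n-1)$, and
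$$\sum_{\mathcal T}p_1^X\ge p_1^{2(n-1)}.\tag{8}$$

**Counting the trees.** For a tree in $\mathcal T$, let $y_k$ count the one-child individuals listed after the $k$th branching individual and before the next one, or before the end of the list if $k=b$.

The vector $(y_1,\dots,y_b)$ and the list $\mathbf d$ determine the subtree rooted at the first branching individual. They therefore determine the whole tree, because its height is $m$. All counted individuals lie in generations with $Z_i\ge2$, where $Z_i\le2(Z_i-1)$. Thus $\sum_ky_k\le2X$, and
$$\sum_{\mathcal T}p_1^{X/2}\le\sum_{y_1,\dots,y_b\ge0}p_1^{(y_1+\dots+y_b)/4}\le(1-p_1^{1/4})^{-(n-1)}.\tag{9}$$

**Conclusion.** Jensen's inequality, (8) and (9) give
$$p_1^{-\mathbb E[X\mid\mathbf d]/2}\le\mathbb E\big[p_1^{-X/2}\mid\mathbf d\big]\le\big(p_1^{2}(1-p_1^{1/4})\big)^{-(n-1)} .$$
Taking logarithms yields $\mathbb E[X\mid\mathbf d]\le(C_*-1)(n-1)$. Add $Z_m-1=n-1$ and average over $\mathbf d$. ∎

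## C Full Proof of Theorem 3

**Upper bound.** For $u\in[0,1]$ we have $1-\psi'(u)=\sum_{n\ge2}np_n(1-u^{n-1})$. For $n\ge2$,
$$1-u\le1-u^{n-1}\le(n(1-u))^\alpha .$$
Summing and then integrating from $u$ to $1$ gives
$$c(1-u)^2\le\psi(u)-u\le C(1-u)^{1+\alpha}.$$

The positive numbers $x_\ell=1-q_\ell$ tend to zero and satisfy $x_{\ell+1}\ge x_\ell(1-Cx_\ell^\alpha)$. Hence $x_\ell^{-\alpha}$ has bounded increments, and $x_\ell\ge c(\ell+1)^{-1/\alpha}$. It follows that
$$q_\ell-q_{\ell-1}\ge c\,x_{\ell-1}^2\ge c\,\ell^{-2/\alpha}.$$

By convexity, $\psi'(q_j)\ge(q_{j+1}-q_j)/(q_j-q_{j-1})$. Therefore
$$\pi_\ell=\frac{q_\ell}{q_1}\prod_{j=1}^{\ell-1}\frac1{\psi'(q_j)}\le\frac{q_\ell}{q_\ell-q_{\ell-1}}\le C\ell^{2/\alpha}.$$
Thus $\Pi_L\le CL^{1+2/\alpha}$, and Lemma 2 proves part 1.

**Test points for the lower bound.** Let $\psi$ be entire and let $\eta$ satisfy (2). By Lemma 1, the inequalities (2) hold coefficient by coefficient, and hence at every real $u>1$.

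The map $\psi$ is an increasing bijection of $[1,\infty)$, on which $\psi(v)\ge v+c(v-1)^2$. Define $v_0=2$ and $\psi(v_{i+1})=v_i$. Then
$$\frac1{v_{i+1}-1}-\frac1{v_i-1}\ge\frac{c}{1+c},$$
so $v_i-1\le C/(i+1)$.

For an integer $T\ge1$, Equation (1) gives
$$w_\ell:=\frac{\kappa^{(\ell)}(v_T)}{\kappa^{(0)}(v_T)}=\prod_{j<\ell}\frac1{M(\psi_j(v_T))}.$$
Here $M(1)=1$, and $M$ is strictly increasing and Lipschitz on $[1,2]$. For $j\le T/2$ we have $\psi_j(v_T)=v_{T-j}\le1+C/T$. For $j\ge T$ we have $\psi_j(v_T)\ge2$. Consequently
$$w_\ell\le1\ \text{ for all }\ell,\qquad w_\ell\ge c\ \text{ for }\ell\le T/2,\qquad w_\ell\le M(2)^{T-\ell}\ \text{ for }\ell\ge T .$$
Thus $\sum_{\ell\le L}w_\ell\le CT$ for every $T$, and $\sum_{\ell\le L}w_\ell\ge cT$ for $T\le L$.

**Counting trained layers.** Put $H(t)=\sum_{\ell\le t}\eta_\ell$, with $\eta_\ell=0$ for $\ell>L$. The upper inequality in (2), at $T=2t$, gives $H(t)\le C_1t$ for all $t\ge1$. In particular $\eta_\ell\le C_1\ell$ for $\ell\ge1$.

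For $T\le L$, the lower inequality in (2) gives
$$cT\le\sum_\ell\eta_\ell w_\ell\le H(2T)+\sum_{\ell>2T}C_1\ell\,M(2)^{-\ell/2}\le H(2T)+C .$$
Hence there are constants $c_1,T_0$ with $H(2T)\ge c_1T$ for $T_0\le T\le L$.

Fix an integer $B>C_1/c_1$. For $T_0\le t\le L/B$ we obtain $H(2Bt)>H(t)$, so the interval $(t,2Bt]$ contains a trained layer. Taking $t$ along a geometric progression of ratio $2B$ gives $\log L/\log(2B)-C$ disjoint intervals. Since $N_\Lambda(L)\ge1$, part 2 follows. ∎

## D Proof of Lemma 4

Fix one of the two classes, a depth $L$ and a rational $\epsilon>0$. It suffices to show that the activations admitting suitable degrees form an open dense subset of the class.

**Openness.** Convergence of activations implies uniform convergence of $\psi$ and $\psi'$ on the closed unit disc. By (1) and Cauchy's formula, each coefficient of each $\kappa^{(\ell)}$ is continuous in $\sigma$.

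The slope $\gamma$ is also continuous within the class. Indeed, either it equals $\chi$ on a neighbourhood, or $q$ is the unique zero of $\psi(u)-u$ in $(0,1)$ and this zero is simple. The required inequalities are strict, so they persist under small perturbations.

**The perturbation.** Polynomial activations with $p_1,p_2>0$ are dense in the class. Fix one, $\sigma_0$, with correlation map $\phi$, iterates $\phi_j$, and parameters $q,\gamma$. For $D>\deg\sigma_0$, put
$$\sigma_\delta=\sqrt{1-\delta}\,\sigma_0+\sqrt\delta\,h_D,\qquad\psi=(1-\delta)\phi+\delta u^D .$$
For fixed $D$ and small $\delta$, this activation lies in the same class. It tends to $\sigma_0$ as $\delta\to0$.

At $\delta=0$, the chain rule gives
$$\partial_\delta\psi_i=\sum_{j<i}\phi'_{i-1-j}(\phi_{j+1})\,(\phi_j^D-\phi_{j+1}),$$
$$\partial_\delta[\psi'(\psi_j)]=D\phi_j^{D-1}-\phi'(\phi_j)+\phi''(\phi_j)\,\partial_\delta\psi_j .$$
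Substituting in (1), we obtain
$$\partial_\delta\kappa^{(\ell)}\big|_{\delta=0}=D\sum_{j=\ell}^{L-1}Q_{\ell j}\,\phi_j^{D-1}+\sum_{j=0}^{L-1}U_{\ell j}\,\phi_j^D+V_\ell .\tag{10}$$
Here $Q_{\ell j},U_{\ell j},V_\ell$ are polynomials independent of $D$, and
$$Q_{\ell j}=\phi_\ell\prod_{\ell\le i<L,\ i\ne j}\phi'(\phi_i),\qquad Q_{\ell j}(q)=q\,\gamma^{L-\ell-1}.$$

**Extracting coefficients.** The function $\phi_j(qu)/q$ is the generating function of a bounded integer random variable $Y_j$ with mean $\gamma^j$. We have $Y_0=1$. For $j\ge1$, the variable $Y_j$ takes both values $1$ and $2$ with positive probability.

Let $S_{j,D}$ be a sum of $D$ independent copies of $Y_j$. For any polynomial $Q=\sum_iQ_iu^i$,
$$q^{k-D}\,[u^k]\big(Q\phi_j^D\big)=\sum_iQ_i\,q^i\Pr[S_{j,D}=k-i].\tag{11}$$
Take $k_t=\lfloor D\gamma^t\rfloor$ and let $D\to\infty$. Since $\gamma\ne1$, the means $\gamma^j$ are distinct. For $j\ne t$, Hoeffding's inequality makes (11) exponentially small at $k=k_t$.

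For $j=t\ge1$ we use the local limit theorem (Gnedenko and Kolmogorov, 1954). It states, in particular, that a sum of $D$ independent copies of an integer variable of span one and variance $v$ takes each integer value within bounded distance of its mean with probability $(1+o(1))(2\pi Dv)^{-1/2}$. With $v_t=\operatorname{Var}Y_t$, the right side of (11) is therefore $(Q(q)+o(1))(2\pi Dv_t)^{-1/2}$.

The same estimates hold with $D-1$ summands. Also, $k_t>\deg V_\ell$ for large $D$. Thus (10) gives, for $1\le t<L$,
$$q^{k_t-D}\,[u^{k_t}]\,\partial_\delta\kappa^{(\ell)}\big|_{\delta=0}=\sqrt{\frac{D}{2\pi v_t}}\,\Big(\gamma^{L-\ell-1}\mathbf 1_{\ell\le t}+o(1)\Big).$$
For $t=0$ we have $k_0=D$ and $\phi_0(u)=u$, so
$$[u^{D}]\,\partial_\delta\kappa^{(\ell)}\big|_{\delta=0}=D\,\mathbf 1_{\ell=0}\prod_{i=1}^{L-1}\phi'(\phi_i(0))+O(1).$$
The product is positive. In both cases, the ratio of the coefficient for layer $\ell$ to that for layer $t$ tends to $\gamma^{t-\ell}\mathbf 1_{\ell\le t}$.

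**Density.** Fix $D$ so large that all these ratios are within $\epsilon/2$ of their limits and their denominators are positive. Require also that every $k_t$ exceeds $\deg\phi_L$, and that the $k_t$ are strictly decreasing if $\gamma<1$.

Each $[u^{k_t}]\kappa^{(\ell)}$ is then a polynomial in $\delta$ that vanishes at $\delta=0$. As $\delta\to0$, the ratios of these polynomials tend to the ratios of their derivatives, and $\gamma(\sigma_\delta)\to\gamma$. Hence $\sigma_\delta$ has the required property for all sufficiently small $\delta>0$. This proves density. ∎
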